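\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Edgeworth Expansions without Smoothness\\ for Weight-Sharing and Trained Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

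\begin{abstract}
Edgeworth expansions of every order are known for Gaussian neural networks at initialization, when the layers have independent weights. We prove that they persist when the weight matrices are reused and transposed, and that they require no regularity of the activation functions. For every non-degenerate computation with $n\times n$ Gaussian matrices and polynomially bounded Borel nonlinearities, the joint law of finitely many neurons has a complete expansion in powers of $1/n$ in total variation. For a Gaussian readout we prove matching lower bounds at every order. The main application concerns deep ReLU networks trained for any fixed number of steps, by stochastic gradient descent or Adam, in the feature-learning scaling. Although the training map is discontinuous, the normalized outputs have an Edgeworth expansion of every order in total variation. For the logistic loss, this holds under elementary conditions on the inputs alone. We deduce that a non-degenerate optimal learning rate for the expected test loss is approached at rate $1/n$.

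\noindent{\bf Keywords:} Edgeworth expansion; Total variation distance; Conditionally Gaussian vectors; Tensor programs; Feature learning; ReLU networks.

\noindent{\bf AMS classification:} 60F05, 60E10, 60B20, 68T07.
\end{abstract}

\section{Introduction}

A fully connected neural network with independent Gaussian weights converges to a Gaussian process as its width $n$ grows \cite{Neal}. On finitely many inputs with an invertible limiting covariance, the error is of order $1/n$ \cite{FHMNP,Trev,CP}. Using the moment estimates of Hanin \cite{Han}, Celli \cite{Cel} showed that an Edgeworth expansion reduces the total variation error to $O(n^{-m})$ for any prescribed $m$, and she obtained matching lower bounds. Nica and Ortmann \cite{NO} study the first correction and give recursions for its coefficients.

Much of the interest in finite-width corrections comes from the wish to describe networks that learn \cite{RYH,DG}. Training destroys the independence on which the above results rest, since each weight matrix and its transpose are applied again and again to vectors that depend on them. The infinite-width limit of such computations is given by the theory of tensor programs \cite{TP3,TP4,TP4b}. In the maximal update parametrization ($\mu$P), the features move by an amount of order one in this limit. Bordelon and Pehlevan \cite{BP} derived finite-width corrections to it by a formal saddle-point expansion. Rigorous bounds on the distance to the limit have been obtained for tensor programs \cite{AMT,Back} and for the related first-order iterations \cite{RV,Ree}.

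For the most common activation function, it is not clear that an expansion should exist at all. Backpropagation through a ReLU involves a step function, so after one gradient step the output is a discontinuous function of the initial weights. A Taylor expansion of the computation would need more derivatives at each new order, and here not even the first is available.

We prove that the expansion exists to all orders, in total variation, for arbitrary polynomially bounded Borel nonlinearities. The only hypothesis is the analogue of the invertibility assumption in \cite{Cel}. We verify this hypothesis for ReLU networks trained in $\mu$P, and obtain a complete Edgeworth expansion of their outputs. Intermediate layers may even be binary or quantized and trained with surrogate gradients. To our knowledge, no expansion to all orders was available for any of these trained models.

Our starting point is a feature of the proofs in \cite{CP,Cel}: the derivatives fall on a conditional Gaussian density and never on the test function. We iterate this, treating the later nonlinearities as test functions. The main obstacle is that, once the transpose of a matrix has been used, the next vector is confined to a random affine subspace. Its coordinates are then conditionally dependent and have no joint density. We remove the constraint by a Fourier formula, and propagate through the computation an expansion of the joint characteristic function of all empirical averages. This single inductive statement also yields the concentration estimates that its proof requires.

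\subsection{Structure of the paper}
Section \ref{sec:setup} defines the computations under study and their limits. Section \ref{sec:main} contains the general results, Theorems \ref{th:main} and \ref{th:fluct}. Section \ref{sec:train} treats trained networks in Theorem \ref{th:train} and learning rates in Corollary \ref{cor:lr}. The general results are proved in Appendix \ref{app:A}, Theorem \ref{th:train} in Appendix \ref{app:B}, and three technical lemmas in Appendix \ref{app:C}.

\section{Technical setup}\label{sec:setup}

\subsection{Notations}
We write $\phi_\Sigma$ for the centered Gaussian density with covariance $\Sigma$, and $\one\in\R^n$ for the vector of ones. For matrices $A,B$ with $n$ rows, $\ip AB:=A^\top B/n$. For finite signed measures,
\[
d_{TV}(\gamma,\gamma'):=\frac12\sup_{|F|\le1}\Big|\int F\,d(\gamma-\gamma')\Big|.
\]

All objects may depend on a parameter $\eta$ in a compact interval $I$, which will later be the learning rate. On a first reading one may take $I$ to be a point. A function $f(x;b)$ of two Euclidean variables is \emph{tempered} if it is Borel in $x$ and $C^\infty$ in $(b,\eta)$, and if $f$ and each of its derivatives in $(b,\eta)$ are bounded by polynomials in $|x|+|b|$. A \emph{kernel} is a tempered function without the variable $b$. In the absence of the parameter, a kernel is thus any polynomially bounded Borel function. None of these functions depends on $n$.

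\subsection{Gaussian programs and conditional Gaussianity}
Let $W_1,W_2,\dots$ be independent $n\times n$ matrices with i.i.d.\ $\mathcal N(0,1/n)$ entries. We build vectors $h^1,\dots,h^T\in\R^n$, and call
\[
X_i^t:=(h^1_i,\dots,h^t_i)\in\R^t
\]
the state of neuron $i$ at time $t$. Let $\cF_t:=\sigma(h^1,\dots,h^t)$.

\begin{defin}[Arrays]
An \emph{array of time $t$} is a family $(A_{i_1\dots i_k})$, with $k\ge0$ indices in $\{1,\dots,n\}$, obtained by finitely many applications of the following rules.
\begin{enumerate}
\item[(i)] $A_{i_1\dots i_k}=f(X^t_{i_1},\dots,X^t_{i_k};B^1,\dots,B^q)$, where $q\ge0$, $f$ is tempered, and each $B^a$ is an array already built, evaluated at indices taken from $i_1,\dots,i_k$.
\item[(ii)] $A_{i_1\dots i_k}=\frac1n\sum_{j=1}^nB_{i_1\dots i_kj}$, where $B$ is an array already built.
\end{enumerate}
Arrays with no index are called \emph{scalars}, and arrays with one index \emph{vectors}.
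\end{defin}

\begin{defin}[Gaussian program]
A \emph{program} is a recursion
\begin{equation}\label{eq:prog}
h^t=M_tu^t+g^t,\qquad t=1,\dots,T,
\end{equation}
where $u^t,g^t$ are vectors of time $t-1$ and each $M_t$ is one of the matrices $W_a$ or $W_a^\top$. The length $T$, the choice of the matrices and the rules defining $u^t,g^t$ do not depend on $n$.
\end{defin}

This is a variant of the tensor programs of \cite{TP3,TP4b}. Arbitrary Borel functions may be applied to the states, whereas averages enter smoothly. Standard Gaussian vectors, such as biases, are obtained by applying a new matrix to $\one$. The states $X_1^t,\dots,X_n^t$ are exchangeable.

Fix a step $t$ and write $u=u^t$, $g=g^t$. Let $U$ and $Y$ have as columns the vectors $u^{t'}$ and $h^{t'}-g^{t'}$, for those $t'<t$ with $M_{t'}=M_t$. Define $V$ and $Z$ in the same way from the steps with $M_{t'}=M_t^\top$. Thus $M_tU=Y$ and $M_t^\top V=Z$. When $\ip UU$ and $\ip VV$ are invertible, set
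\begin{equation}\label{eq:reg}
\begin{gathered}
w:=u-U\ip UU^{-1}\ip Uu,\qquad s:=\ip ww^{1/2},\\
\bar h:=g+Y\ip UU^{-1}\ip Uu+V\ip VV^{-1}\ip Zw .
\end{gathered}
\end{equation}
Terms involving an empty matrix are omitted. Let $\Pi$ be the orthogonal projection of $\R^n$ onto the orthogonal complement of the columns of $V$.

\begin{lemma}[Gaussian conditioning \cite{Bol,BM,TP3}]\label{lem:cond}
On the event that $\ip UU$ and $\ip VV$ are invertible, the conditional law of $h^t$ given $\cF_{t-1}$ is that of
\[
\bar h+\Pi\,\xi\,s,
\]
where $\xi\in\R^n$ is an independent standard Gaussian vector. The same formula holds jointly for $d$ consecutive steps that use the same matrix and whose vectors $u,g$ are all of time $t-1$. In that case $u,g,w,\bar h,\xi$ are $n\times d$ matrices and $s$ is a $d\times d$ matrix.
\end{lemma}

Indeed, each step reveals a linear function of the matrices, with coefficients determined by the previous steps. Conditioning on $\cF_{t-1}$ therefore amounts to imposing $M_tU=Y$ and $M_t^\top V=Z$. These constraints determine $M_tu-\Pi M_tw$ and leave the law of $\Pi M_tw$ unchanged.

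\subsection{The infinite-width law and Edgeworth expansions}
We define probability measures $p_t$ on $\R^t$ recursively, starting from the point mass $p_0$. Once $p_{t-1}$ is known, each array $A$ of time $t-1$ has a \emph{limit} $A^\circ(x_1,\dots,x_k)$. It is obtained by replacing the states by variables, and the averages by integrals against $p_{t-1}$. The same substitution in \eqref{eq:reg} defines a function $\bar h^\circ$ and a number $s^\circ=s_t^\circ$. We put
\begin{equation}\label{eq:limit}
p_t(dx,dy):=p_{t-1}(dx)\,\phi_{(s^\circ)^2}\big(y-\bar h^\circ(x)\big)\,dy .
\end{equation}

\begin{ass}\label{ass:nd}
For every $t\le T$ and $\eta\in I$, one has $s_t^\circ>0$.
\end{ass}

The assumption is read recursively. If it holds before step $t$, then $\ip UU^\circ$ and $\ip VV^\circ$ are invertible, because their determinants are products of earlier numbers $(s^\circ_{t'})^2$. Moreover $p_{t-1}$ then has a strictly positive density. Hence
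\begin{equation}\label{eq:crit}
s^\circ_t>0\iff u^\circ\text{ is not Lebesgue-a.e.\ equal to a linear combination of the components of }U^\circ .
\end{equation}

\begin{example}
For the network of \cite{Cel} with equal widths and no biases, Assumption \ref{ass:nd} says that the limiting covariances $K^{(2)},\dots,K^{(L+1)}$ are invertible. The weight-tied network $h^1=W_1\one$, $h^{t+1}=W_2\sigma(h^t)$ satisfies it whenever $\sigma$ is not a.e.\ constant. This follows from \eqref{eq:crit}, because the functions $\sigma(x_1),\sigma(x_2),\dots$ depend on different coordinates.
\end{example}

From now on $p:=p_T$ and $X_i:=X_i^T$, unless another time is specified.

\begin{defin}\label{def:edg}
Let $S_n$ be random vectors in $\R^d$ and let $\Sigma$ be positive definite. We say that $(X_1,\dots,X_k,S_n)$ has a \emph{complete Edgeworth expansion with covariance $\Sigma$} if there are functions $P_0=1,P_1,P_2,\dots$ such that, for every $m\ge1$,
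\[
d_{TV}\Big(\mathrm{Law}(X_1,\dots,X_k,S_n),\ \sum_{j=0}^{m-1}n^{-j/2}P_j(x,z)\,\phi_\Sigma(z)\,p^{\otimes k}(dx)\,dz\Big)=O(n^{-m/2}).
\]
Here $P_j$ is required to be a polynomial in $z$, with the parity of $j$, whose coefficients are kernels in $x$. For $k=0$ this is an Edgeworth expansion of $S_n$ alone.
\end{defin}

\section{Our contribution}\label{sec:main}

The first result extends the upper and lower bounds of \cite{Cel} to programs.

\begin{theorem}\label{th:main}
Consider a program satisfying Assumption \ref{ass:nd}.
\begin{enumerate}
\item[(i)] For every $k\ge1$ there are kernels $R_{k,0}=1,R_{k,1},R_{k,2},\dots$ such that, for every $m\ge1$,
\begin{equation}\label{eq:main}
d_{TV}\Big(\mathrm{Law}(X_1,\dots,X_k),\ \sum_{j=0}^{m-1}n^{-j}R_{k,j}\,p^{\otimes k}\Big)=O(n^{-m}).
\end{equation}
\item[(ii)] For every scalar $\theta$ there are smooth functions $c_0=\theta^\circ,c_1,c_2,\dots$ of $\eta$ such that, for every $m\ge1$ and uniformly in $\eta$,
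\[
\E[\theta]=\sum_{j=0}^{m-1}c_jn^{-j}+O(n^{-m}).
\]
\item[(iii)] Suppose that the last step is $h^T=W\sigma(h^{T-1})$, where neither $W$ nor $W^\top$ has been used before and $|\sigma|$ is not a.e.\ constant. Then, for all $\eta,k,m$, the distance in \eqref{eq:main} is at least $cn^{-m}$ for some $c>0$ and all large $n$.
\end{enumerate}
\end{theorem}

The second result describes the fluctuations of scalars, such as losses or empirical covariances of features.

\begin{theorem}\label{th:fluct}
Let Assumption \ref{ass:nd} hold and fix $\eta$. Let $\theta=(\theta_1,\dots,\theta_d)$ consist of scalars, and put $S_n:=\sqrt n(\theta-\theta^\circ)$. Then $S_n$ converges in law to $\mathcal N_d(0,\Sigma)$ for some $\Sigma\succeq0$. If $\varepsilon>0$, $k\ge0$ and $G\sim\mathcal N_d(0,I_d)$ is independent of the program, then $(X_1,\dots,X_k,S_n+\varepsilon G)$ has a complete Edgeworth expansion with covariance $\Sigma+\varepsilon^2I_d$.
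\end{theorem}

The noise is needed at this level of generality, since a scalar such as the proportion of active neurons has a lattice law. For the outputs of trained ReLU networks we remove it in Theorem \ref{th:train}.

\begin{example}
Let $h^1=W\one$ and $h^2=W^\top\mathrm{sign}(h^1)$. By Lemma \ref{lem:cond}, $h^2_1$ is distributed as the sum of $\frac1n\sum_i|h_i^1|$ and an independent $\mathcal N(0,1-1/n)$ variable. Expanding its characteristic function identifies the first coefficient: the law of $h_1^2-\sqrt{2/\pi}$ is within $O(n^{-2})$, in total variation, of the density
\[
\phi_1(y)\Big(1-\frac{y^2-1}{\pi n}\Big).
\]
The projection $\Pi$ lowers the variance by more than the random mean raises it.
\end{example}

\begin{remark}
Assumption \ref{ass:nd} cannot be dropped. Take $h^1=W_1\one$ and $h^2=W_2(\theta\one)$ with $\theta=\frac1n\sum_ih^1_i$, so that $s_2^\circ=0$. For every $\alpha>0$, the expectation of the scalar $\frac1n\sum_i|h_i^2|^\alpha$ is a positive multiple of $n^{-\alpha/2}$. Without the assumption there is thus no universal polynomial rate at all.
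\end{remark}

\begin{remark}
The law of large numbers for programs with merely polynomially bounded nonlinearities goes back to Yang \cite{TP3}, whose proof also exploits the smoothing effect of the Gaussian innovation. Besides Lemma \ref{lem:cond}, we use three classical ideas: Hoeffding's decomposition \cite{Hoe}, Bartlett's formula for conditional characteristic functions \cite{Bar}, and the splitting of an absolutely continuous component, used for total variation expansions in \cite{BC}. We prove the versions that we need.
\end{remark}

\begin{remark}
The proof is constructive, and each coefficient is obtained by finitely many Gaussian integrations. The constants depend on the program, in particular on $T$ and on the numbers $s_t^\circ$. We make no claim about programs whose length grows with $n$.
\end{remark}

\section{Supervised learning with ReLU networks}\label{sec:train}

Consider a network with $L\ge2$ hidden layers of width $n$ and input $x\in\R^{n_0}$:
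\[
z^{(1)}=W^{(1)}x,\qquad z^{(\ell)}=W^{(\ell)}\sigma_{\ell-1}(z^{(\ell-1)})\quad(2\le\ell\le L),\qquad f(x)=\frac1n\,a^\top\sigma_L(z^{(L)}).
\]
Initially all weights are independent. The entries of $W^{(1)}$ and $a$ are $\mathcal N(0,1)$, and those of $W^{(2)},\dots,W^{(L)}$ are $\mathcal N(0,1/n)$.

Training step $\tau\in\{0,\dots,\tau_*-1\}$ uses a fixed finite batch of inputs $x_{\tau\beta}$ with losses $\mathcal L_{\tau\beta}:\R\to\R$. Batches may overlap or coincide. For each input of the batch, backpropagation computes, with the current weights,
\[
\chi=\mathcal L_{\tau\beta}'(f(x_{\tau\beta})),\qquad b^{(L)}=\chi a,\qquad
\delta^{(\ell)}=\dot\sigma_\ell(z^{(\ell)})\odot b^{(\ell)},\qquad b^{(\ell-1)}=W^{(\ell)\top}\delta^{(\ell)}\quad(\ell\ge2).
\]
Here $\dot\sigma_\ell$ is the derivative of $\sigma_\ell$ or a surrogate for it. The gradients, multiplied by $n$, are
\[
G^{(1)}_\tau=\sum_\beta\delta^{(1)}_{\tau\beta}x_{\tau\beta}^\top,\qquad
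G^{(\ell)}_\tau=\sum_\beta\delta^{(\ell)}_{\tau\beta}\,\sigma_{\ell-1}(z^{(\ell-1)}_{\tau\beta})^\top,\qquad
G^a_\tau=\sum_\beta\chi_{\tau\beta}\,\sigma_L(z^{(L)}_{\tau\beta}).
\]
As in the maximal update parametrization of \cite{TP4,TP4b}, the weights are updated by
\begin{gather*}
W^{(1)}\leftarrow W^{(1)}-\eta\,Q_\tau(G^{(1)}_0,\dots,G^{(1)}_\tau),\qquad a\leftarrow a-\eta\,Q_\tau(G^a_0,\dots,G^a_\tau),\\
W^{(\ell)}\leftarrow W^{(\ell)}-\frac\eta n\,Q_\tau(G^{(\ell)}_0,\dots,G^{(\ell)}_\tau)\qquad(2\le\ell\le L),
\end{gather*}
where $\eta\in I\subset(0,\infty)$ and $Q_\tau:\R^{\tau+1}\to\R$ acts entrywise. After training, the network is evaluated on a set $\mathcal X$ of $d$ inputs, which we regard as batch number $\tau_*$. The result is denoted by $f_n(\mathcal X)\in\R^d$.

\begin{ass}\label{ass:train}\leavevmode
\begin{enumerate}
\item[(a)] For $\ell\in\{1,L\}$, $\sigma_\ell(y)=y_+$ and $\dot\sigma_\ell(y)=1_{\{y>0\}}$. For $1<\ell<L$, $\sigma_\ell$ and $\dot\sigma_\ell$ are polynomially bounded Borel functions, $\sigma_\ell$ is not a.e.\ constant, and $\dot\sigma_\ell$ is not a.e.\ zero.
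\item[(b)] Each $Q_\tau$ is smooth with polynomially bounded derivatives. It vanishes at $0$, and its derivative in the last variable does not vanish at $0$.
\item[(c)] Every input has last coordinate $1$, and the inputs within a batch are distinct. Every input of a batch $\tau\ge1$ has a non-zero inner product with some input of batch $\tau-1$.
\item[(d)] Each $\mathcal L'_{\tau\beta}$ is smooth with polynomially bounded derivatives, and has no zero.
\end{enumerate}
\end{ass}

Condition (a) includes the ordinary ReLU network of any depth $L\ge2$. Condition (b) holds for gradient descent, with or without momentum, and for Adam with denominator $\sqrt{v+\epsilon^2}$, $\epsilon>0$, as in \cite{TP4b}. The constant coordinate in (c) is the bias of the first layer. Condition (d) holds for the logistic loss.

\begin{theorem}\label{th:train}
Under Assumption \ref{ass:train}, training and evaluation form a program that satisfies Assumption \ref{ass:nd}. Its states contain the pre-activations $z^{(\ell)}_{\tau\beta}$, $\ell\ge2$, and the backward signals $b^{(\ell)}_{\tau\beta}$, $\ell<L$, and the outputs are scalars. In particular, Theorem \ref{th:main}(i)--(ii) applies.

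Moreover, for every $\eta\in I$ there is a positive definite matrix $\Sigma$ such that, for every $k\ge0$,
\[
\Big(X_1,\dots,X_k,\ \sqrt n\,\big(f_n(\mathcal X)-f^\circ(\mathcal X)\big)\Big)
\]
has a complete Edgeworth expansion with covariance $\Sigma$.
\end{theorem}

\begin{remark}
The absence of zeros in (d) is used only to ensure that $\chi^\circ_{\tau\beta}\ne0$. The theorem therefore also holds for the square loss, provided that no residual of the infinite-width dynamics is exactly zero at a step where it is used.
\end{remark}

\subsection{The optimal learning rate}
Let $\mathcal L:\R^d\to\R$ be smooth with polynomially bounded derivatives, and let $\mathcal R_n(\eta):=\E[\mathcal L(f_n(\mathcal X))]$ be the expected test loss. By Theorems \ref{th:main} and \ref{th:train}, there are $\rho_j\in C^\infty(I)$ such that, for every $m$ and uniformly on $I$,
\begin{equation}\label{eq:risk}
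\mathcal R_n(\eta)=\sum_{j=0}^{m-1}\rho_j(\eta)\,n^{-j}+O(n^{-m}).
\end{equation}

\begin{corollary}\label{cor:lr}
Let Assumption \ref{ass:train} hold. Suppose that $\rho_0$ has a unique minimizer $\eta_*$, which lies in the interior of $I$ and satisfies $\rho_0''(\eta_*)>0$. If $\mathcal R_n(\eta_n)\le\inf_I\mathcal R_n+n^{-4}$, then
\[
\eta_n=\eta_*-\frac{\rho_1'(\eta_*)}{n\,\rho_0''(\eta_*)}+O(n^{-2}),\qquad \rho_0(\eta_n)-\rho_0(\eta_*)=O(n^{-2}).
\]
\end{corollary}
\begin{proof}
By \eqref{eq:risk}, $\eta_n$ minimizes $\sum_{j\le3}\rho_jn^{-j}$ up to $O(n^{-4})$. In particular $\eta_n\to\eta_*$. For large $n$, this function is uniformly strongly convex on a fixed neighbourhood of $\eta_*$. By the implicit function theorem, its critical point there is $\eta_*-\rho_1'(\eta_*)/(n\rho_0''(\eta_*))+O(n^{-2})$. Strong convexity places $\eta_n$ within $O(n^{-2})$ of that point. The last assertion follows from $\rho_0'(\eta_*)=0$.
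\end{proof}

When $\rho_1(\eta_*)\neq0$, the optimal expected loss converges at the exact rate $1/n$, whereas using $\eta_n$ at infinite width costs only $O(n^{-2})$. This is \emph{fast transfer} in the sense of Ghosh, Wu and Bietti \cite{GWB}, who proved these rates for the ridge penalty of a random features model. See \cite{Hay} for linear networks and \cite{Wen} for a study of fast transfer through tensor programs.

\appendix

\section{Proof of Theorems \ref{th:main} and \ref{th:fluct}}\label{app:A}

\subsection{An expansion of the characteristic function}
Assumption \ref{ass:nd} is in force, and all estimates are uniform in $\eta$ unless $\eta$ has been fixed. The following elementary lemma is proved in Appendix \ref{app:C}.

\begin{lemma}\label{lem:temp}\leavevmode
\begin{enumerate}
\item[(a)] If $f(x,y;b)$ is tempered, then $\int f(x,y;b)\phi_{s^2}(y-c)\,dy$ is a tempered function of $(x;b,c,s)$ for $s$ in any compact subset of $(0,\infty)$.
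\item[(b)] Integrating one variable of a kernel against $p_t$ gives a kernel. The limit of an array is a kernel.
\item[(c)] For every array $A$ and every $q$ there is $C$ such that $\E|A_{i_1\dots i_k}|^q=O(n^C)$.
\end{enumerate}
\end{lemma}

We write $O(n^{-\infty})$ for a quantity that is $O(n^{-D})$ for all $D$. An event is \emph{overwhelming} if its complement has probability $O(n^{-\infty})$. We write $A\prec n^{-a}$, or $A=O_\prec(n^{-a})$, if for every $\epsilon>0$ the bound $|A|\le n^{\epsilon-a}$ holds on an overwhelming event. That event must not depend on the indices, frequencies or test functions occurring in $A$. If in addition $\E|A|^2=O(n^C)$, the Cauchy--Schwarz inequality gives $\E|A|=O(n^{\epsilon-a})$. By Lemma \ref{lem:temp}(c), this applies to every error term whose expectation is taken below.

A \emph{symbol} is a polynomial in $\mu\in\R^d$, $n$ and $1/n$ whose coefficients are complex kernels in $(x_1,\dots,x_k)$.

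\begin{proposition}\label{prop}
Let $0\le t\le T$, and let $\psi:\R^t\to\R^d$ be a kernel with $\int\psi\,dp_t=0$. There is a matrix $\Sigma_\psi\succeq0$, smooth in $\eta$, with the following property. For all $k\ge0$ and $N>0$ there is a symbol $R$ such that
\begin{equation}\label{eq:H}
\E\Big[F(X^t_1,\dots,X^t_k)\,e^{\ii\mu\cdot\sum_{i=1}^n\psi(X^t_i)}\Big]
=e^{-\frac n2\mu^\top\Sigma_\psi\mu}\int F\,R\,dp_t^{\otimes k}+O(n^{-N}),
\end{equation}
uniformly over Borel functions $|F|\le1$ and over $|\mu|\le n^{-1/2}\log n$. If $N<1/2$, one can take $R=1$.
\end{proposition}

The proof is by induction on $t$. For $t=0$ we have $\psi=0$ and there is nothing to prove. We first draw the consequences of the proposition at a given time, and then use them to advance by one step.

\subsection{Consequences of the inductive hypothesis}
An \emph{array polynomial} is a polynomial in the frequency variables, $n$ and $1/n$, whose coefficients are complex linear combinations of arrays evaluated at the indices $1,\dots,k$.

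\begin{lemma}\label{lem:cons}
Suppose that Proposition \ref{prop} holds at time $t$, and write $X_i=X_i^t$.
\begin{enumerate}
\item[(a)] There are kernels $R_{k,0}=1,R_{k,1},\dots$ such that, for every $m$ and uniformly over $F$ bounded by a fixed polynomial,
\begin{equation}\label{eq:marg}
\E[F(X_1,\dots,X_k)]=\sum_{j=0}^{m-1}n^{-j}\int FR_{k,j}\,dp_t^{\otimes k}+O(n^{-m}).
\end{equation}
\item[(b)] Every array of time $t$ satisfies $A_{i_1\dots i_k}\prec1$ and $A_{i_1\dots i_k}-A^\circ(X_{i_1},\dots,X_{i_k})\prec n^{-1/2}$.
\item[(c)] Let $\theta\in\R^d$ consist of scalars of time $t$. There is $\Sigma_\theta\succeq0$, smooth in $\eta$, with the following property. For every array polynomial $\cP$, every $N$ and every polynomial bound on $F$, there is a symbol $R$ such that
\begin{equation}\label{eq:Hplus}
\E\Big[F(X_1,\dots,X_k)\,\cP\,e^{\ii n\mu\cdot(\theta-\theta^\circ)}\Big]
=e^{-\frac n2\mu^\top\Sigma_\theta\mu}\int F\,R\,dp_t^{\otimes k}+O(n^{-N}),
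\end{equation}
uniformly over $F$ and over $|\mu|\le n^{-1/2}\log n$. If $\cP=1$, $|F|\le1$ and $N<1/2$, one can take $R=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: concentration of averages.} Let $\psi$ be a real centered kernel and $S:=n^{-1/2}\sum_i\psi(X_i)$. Taking $k=0$ and $\mu=\lambda/\sqrt n$ in \eqref{eq:H} gives
\[
\E[e^{\ii\lambda S}]=e^{-\Sigma_\psi\lambda^2/2}\sum_jn^{-j/2}r_j(\lambda)+O(n^{-N}),\qquad|\lambda|\le\log n,
\]
with finitely many polynomials $r_j$, $j\in\mathbb Z$. The left side is bounded, so $r_j=0$ for $j<0$. Each derivative of the main term is therefore bounded on $[-1,1]$, uniformly in $n$.

Now $\E[(1-\cos\lambda S)^q]$ is a constant multiple of the central difference of order $2q$ and step $\lambda$ of the characteristic function at $0$. For $0\le\lambda\le n^{-\epsilon}$ it is thus $O(n^{-2q\epsilon}+n^{-N})$. If $|S|\ge2n^\epsilon$, Jensen's inequality shows that the average of $(1-\cos\lambda S)^q$ over these $\lambda$ is at least $2^{-q}$. Since $q$ and $N$ are arbitrary, $S\prec1$. Hence, for every kernel $f$,
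\begin{equation}\label{eq:lln}
\frac1n\sum_if(X_i)-\int f\,dp_t\prec n^{-1/2}.
\end{equation}
Taking $f(x)=|x|^q$ with $q$ arbitrarily large gives $\max_i|X_i|\prec1$.

\emph{Step 2: polynomial weights.} Let $|F(x)|\le(1+|x|)^q$. Apply \eqref{eq:H}, with $N+q$ in place of $N$, to $(1+n)^{-q}F1_{\{|x|\le n\}}$. The remaining part of $F$ contributes $O(n^{-\infty})$ to both sides, by Step 1 on the left and by Markov's inequality on the right. So \eqref{eq:H} holds for such $F$, with a suitable symbol.

At $\mu=0$ a symbol contains only integer powers of $n$. Since the left side of \eqref{eq:H} is bounded for bounded $F$, the coefficients of positive powers vanish a.e. By uniqueness of asymptotic expansions, the coefficient of $n^{-j}$ is a.e.\ real and independent of $N>j$, and it equals $1$ for $j=0$. This proves (a).

\emph{Step 3: centered kernels.} We claim that if a kernel $K(x_1,\dots,x_k)$ has integral zero in each of the variables $x_1,\dots,x_q$ separately, then
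\begin{equation}\label{eq:cent}
\E[K(X_1,\dots,X_k)]=O(n^{-q/2}).
\end{equation}
Fix $\eta$, and first let $K=f_1\otimes\dots\otimes f_k$ with bounded $f_a$ and centered $f_1,\dots,f_q$. By exchangeability we may average $K$ over all $k$-tuples of distinct neurons. By inclusion--exclusion, the sum over such tuples is a fixed linear combination, over partitions $\pi$ of $\{1,\dots,k\}$, of the products
\[
\prod_{B\in\pi}\ \sum_{i=1}^n\ \prod_{a\in B}f_a(X_i).
\]
The factor of a block $B$ is $\prec n^{|B|-|B\cap\{1,\dots,q\}|/2}$. This follows from \eqref{eq:lln} for a centered singleton, and from the trivial bound $O(n)$ otherwise. Hence $\E[K(X_1,\dots,X_k)]=O(n^{\epsilon-q/2})$, and \eqref{eq:marg} forces
\[
\int KR_{k,j}\,dp_t^{\otimes k}=0\qquad\text{for }j<q/2 .
\]
Such products span a dense subspace of the functions in $L^2(p_t^{\otimes k})$ that are centered in the first $q$ variables. Since $R_{k,j}\in L^2$, the orthogonality extends to all these functions, for every $\eta$. A second application of \eqref{eq:marg} gives \eqref{eq:cent}, uniformly in $\eta$.

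\emph{Step 4: $V$-statistics.} For a multi-index $\mathbf i=(i_1,\dots,i_k)$ write $X_{\mathbf i}=(X_{i_1},\dots,X_{i_k})$. A \emph{$V$-statistic} is an array of the form
\[
\mathcal V_{\mathbf i}=n^{-q}\sum_{j_1,\dots,j_q=1}^nK(X_{\mathbf i},X_{j_1},\dots,X_{j_q}),
\]
with $K$ a kernel and $q\ge0$. This class is closed under sums, products and averaging over an index.

Suppose that $K$ is centered in each of its last $q$ variables, and expand $\E[\mathcal V_{\mathbf i}^{2l}]$ as a sum over $2lq$ indices. Consider the terms in which, outside $\{i_1,\dots,i_k\}$, exactly $a$ values occur once and $b$ values occur more than once. Then $a+2b\le2lq$, there are $O(n^{a+b})$ such terms, and each is $O(n^{-a/2})$ by \eqref{eq:cent}. Thus $\E[\mathcal V_{\mathbf i}^{2l}]=O(n^{-lq})$ for all $l$, and $\mathcal V_{\mathbf i}\prec n^{-q/2}$.

For a general $K$, split it in each of the last $q$ variables into its mean and its centered part. This gives
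\begin{equation}\label{eq:hoe}
\mathcal V_{\mathbf i}=K_0(X_{\mathbf i})+\frac1n\sum_jK_1(X_{\mathbf i},X_j)+O_\prec(n^{-1}),
\end{equation}
where $K_0$ is the integral of $K$ in these variables and $K_1$ is centered in its last variable. The middle term is $\prec n^{-1/2}$.

We now prove (b), together with the following statement, by induction on the construction of $A$:
\begin{equation}\label{eq:approx}
\text{for every $N$ there is a $V$-statistic with }A_{\mathbf i}-\mathcal V_{\mathbf i}\prec n^{-N}.
\end{equation}
For rule (i), apply Taylor's formula to $f(X_{\mathbf i};\cdot)$ at the limits of $B^1,\dots,B^q$. The increments are $\prec n^{-1/2}$ and all derivatives are $\prec1$. Order zero gives (b). At high order, replacing each $B^a$ by a $V$-statistic in the Taylor polynomial gives \eqref{eq:approx}. For rule (ii), \eqref{eq:approx} is immediate, and (b) follows from \eqref{eq:hoe} applied to $\frac1n\sum_jB^\circ(X_{\mathbf i},X_j)$.

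\emph{Step 5: proof of (c).} By \eqref{eq:hoe}, \eqref{eq:approx} and (b), there is a centered kernel $\psi$ with
\[
\theta=\theta^\circ+\frac1n\sum_i\psi(X_i)+O_\prec(n^{-1}).
\]
Put $\Sigma_\theta:=\Sigma_\psi$. The array polynomial $D:=n\mu\cdot(\theta-\theta^\circ)-\mu\cdot\sum_i\psi(X_i)$ satisfies $D\prec n^{-1/2}$, which proves the last assertion of (c).

In general $\cP\prec n^C$ for some $C$. Replace $e^{\ii D}$ by a Taylor polynomial of high degree, and then replace all arrays by $V$-statistics as in \eqref{eq:approx}. The total error can be made $\prec n^{-N-1}$. Up to monomials in $\mu,n,1/n$, it remains to expand, to arbitrary precision,
\[
\E\Big[F(X_1,\dots,X_k)\,\mathcal V_{1\dots k}\,e^{\ii\mu\cdot\sum_i\psi(X_i)}\Big].
\]
Sort the summation indices of $\mathcal V$ by their coincidences with each other and with $1,\dots,k$. A pattern with $l$ new values occurs $(n-k)\cdots(n-k-l+1)$ times. The exponential is symmetric in the neurons, so each occurrence has the same expectation
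\[
\E\Big[F(X_1,\dots,X_k)\,K'(X_1,\dots,X_{k+l})\,e^{\ii\mu\cdot\sum_i\psi(X_i)}\Big],
\]
for some kernel $K'$. Apply the weighted form of \eqref{eq:H} with $k+l$ neurons, and integrate out the last $l$ variables. By Lemma \ref{lem:temp}(b), the result has the form \eqref{eq:Hplus}.
\end{proof}

\subsection{The inductive step}\label{sec:step}
The projection $\Pi$ is handled by the following lemma, proved in Appendix \ref{app:C}. It requires no regularity of the functions $f_i$.

\begin{lemma}\label{lem:proj}
Let $q_1,\dots,q_n\in\R^r$ satisfy $\sum_iq_iq_i^\top=I_r$, and let $\Pi=I_n-(q_i\cdot q_j)_{i,j}$. Put $\kappa:=\max_i|q_i|$ and assume $(k+2r)\kappa^2\le1/2$. Let
\[
\Phi(y)=f_0(y_1,\dots,y_k)\prod_{i>k}f_i(y_i),
\]
with complex Borel functions such that $|f_0|\le1$ and $|f_i|=1$ for $i>k$. Let $\xi\sim\mathcal N_n(0,I_n)$ and $\Delta:=\sum_{i>k}\E|f_i(\xi_i)-1|^2$. Then, for $0<\varrho\le1/\kappa$,
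\[
\Big|\E[\Phi(\Pi\xi)]-(2\pi)^{-r/2}\int_{|\zeta|\le\varrho}\E\Big[\Phi(\xi)\,e^{\ii\zeta\cdot\sum_iq_i\xi_i}\Big]d\zeta\Big|\le n^{r/2}\,e^{\Delta/2-\varrho^2/16}.
\]
\end{lemma}

Assume Proposition \ref{prop} at time $t-1$, and write $X_i=X_i^{t-1}$. Let $r$ be the number of columns of $V$, and let $v_i\in\R^r$ be the rows of $V\ip VV^{-1/2}$. If $r=0$, the integrals over $\nu$ below are absent and Lemma \ref{lem:proj} is not needed.

The limits of $\ip UU$, $\ip VV$ and $s^2$ are positive definite, uniformly in $\eta$. Replace the inverses and square roots in the definitions of $\bar h,s,v$ by smooth functions with bounded derivatives that agree with them near these limits, keeping $s$ in a compact subset of $(0,\infty)$. Then $\bar h,s,v$ are arrays of time $t-1$. By Lemma \ref{lem:cons}(b), they are unchanged on an overwhelming event, on which we work. Their limits are also unchanged, and $\int v^\circ(v^\circ)^\top dp_{t-1}=I_r$.

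Let $\psi(x,y)$, with $x\in\R^{t-1}$ and $y\in\R$, be centered for $p_t$. Let $J$ be the conditional expectation, given $\cF_{t-1}$, of the random variable on the left of \eqref{eq:H}. We write $\E_\xi$ for integration in $\xi$ alone.

\emph{Step 1: removing the projection.} By Lemma \ref{lem:cond}, $J=\E_\xi[\Phi(\Pi\xi)]$, where
\[
f_i(y)=e^{\ii\mu\cdot\psi(X_i,\bar h_i+sy)}\qquad(i>k)
\]
and $f_0$ is the product of $F$ and the analogous factors for $i\le k$. Take $q_i=v_i/\sqrt n$, so that $\kappa\prec n^{-1/2}$. We have
\[
\Delta\le(\log n)^2\,\frac1n\sum_i\E_\xi|\psi(X_i,\bar h_i+s\xi_i)|^2 .
\]
The average on the right is a scalar by Lemma \ref{lem:temp}(a). So $\Delta\le C(\log n)^2$ on an overwhelming event. Apply Lemma \ref{lem:proj} with $\varrho=(\log n)^2$, and substitute $\zeta=\sqrt n\,\nu$. With
\[
\omega:=(\mu,\nu),\qquad\Psi_i:=\big(\psi(X_i,\bar h_i+s\xi_i),\ v_i\xi_i\big)\in\R^{d+r},
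\]
we obtain
\begin{equation}\label{eq:J}
J=\Big(\frac n{2\pi}\Big)^{r/2}\int_{|\nu|\le n^{-1/2}(\log n)^2}
\E_\xi\Big[F\prod_{i\le k}e^{\ii\omega\cdot\Psi_i}\Big]\prod_{i>k}\E_\xi\big[e^{\ii\omega\cdot\Psi_i}\big]\,d\nu+O_\prec(n^{-N-1}).
\end{equation}
Here $F$ is evaluated at $(X_i,\bar h_i+s\xi_i)_{i\le k}$. On the domain of integration $\omega\prec n^{-1/2}$, and the volume of the domain times $n^{r/2}$ is $\prec1$. It therefore suffices to expand the integrand up to $O_\prec(n^{-N-1})$.

\emph{Step 2: the neurons $i>k$.} The moments of $\Psi_i$ under $\E_\xi$ have the form
\[
\int\psi(X_i,y)^\alpha\Big(\frac{v_i(y-\bar h_i)}s\Big)^\beta\phi_{s^2}(y-\bar h_i)\,dy
\]
for multi-indices $\alpha,\beta$. They are arrays by Lemma \ref{lem:temp}(a), and hence so are the entries of the cumulant tensors $c_i^{(j)}$ of $\Psi_i$. In particular all moments are $\prec1$. Taylor's formula for the logarithm of each factor gives, for any $M\ge2$,
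\[
\prod_{i>k}\E_\xi\big[e^{\ii\omega\cdot\Psi_i}\big]=\exp\Big(\sum_{j=1}^M\frac{\ii^j}{j!}\sum_{i>k}c^{(j)}_i[\omega^{\otimes j}]+O_\prec\big(n^{(1-M)/2}\big)\Big).
\]
Define
\[
\theta:=\frac1n\sum_{i=1}^n\E_\xi[\psi(X_i,\bar h_i+s\xi_i)],\qquad\Gamma:=\Big(\frac1n\sum_{i=1}^nc_i^{(2)}\Big)^\circ .
\]
Then $\theta^\circ=\int\psi\,dp_t=0$, the matrix $\Gamma$ is positive semi-definite, and its block $\Gamma_{\nu\nu}$ equals $I_r$. The double sum above can be written as
\[
\ii n\mu\cdot\theta-\frac n2\,\omega^\top\Gamma\omega+D,
\]
with $D$ an array polynomial. We have $D\prec n^{-1/2}$. Indeed, the $k$ omitted neurons contribute $O_\prec(n^{-1/2})$. The same is true of the error in the term $j=2$, by Lemma \ref{lem:cons}(b). Each term $j\ge3$ is $\prec n^{1-j/2}$. Taking $M$ large and expanding $e^D$, we find
\begin{equation}\label{eq:bulk}
\prod_{i>k}\E_\xi\big[e^{\ii\omega\cdot\Psi_i}\big]=e^{\ii n\mu\cdot\theta-\frac n2\omega^\top\Gamma\omega}\,\cP+O_\prec(n^{-N-1}),
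\end{equation}
where $\cP=1+O_\prec(n^{-1/2})$ is an array polynomial.

\emph{Step 3: the neurons $i\le k$.} The first factor in \eqref{eq:J} equals
\[
\int_{\R^k}F\big((X_i,y_i)_{i\le k}\big)\prod_{i\le k}
\exp\Big(\ii\mu\cdot\psi(X_i,y_i)+\ii\,\nu\cdot v_i\,\frac{y_i-\bar h_i}s\Big)\phi_{s^2}(y_i-\bar h_i)\,dy .
\]
Expand the exponentials in powers of $\omega$. Then expand the Gaussian densities in powers of $\bar h_i-\bar h^\circ(X_i)$ and $s-s^\circ$. All these increments are $\prec n^{-1/2}$, and each derivative of the density is a polynomial times the density, see \eqref{eq:der}. At a sufficiently high order the remainders are therefore $\prec n^{-N-1}$ in $L^1(dy)$. Neither $F$ nor $\psi$ is differentiated. The factor thus equals
\begin{equation}\label{eq:tag}
\sum_l\cP_l\,F_l(X_1,\dots,X_k)+O_\prec(n^{-N-1}),
\end{equation}
where the sum is finite, the $\cP_l$ are array polynomials, and
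\[
F_l(x):=\int F(x,y)\,K_l(x,y)\prod_{i\le k}\phi_{(s^\circ)^2}\big(y_i-\bar h^\circ(x_i)\big)\,dy
\]
for some kernels $K_l$. The $\cP_l$ and $K_l$ do not depend on $F$, so the $F_l$ are bounded by a fixed polynomial. The leading term has $\cP_0=K_0=1$, and the sum of the others is $\prec n^{-1/2}$.

\emph{Step 4: integration in $\nu$.} Completing the square,
\[
\omega^\top\Gamma\omega=|\nu+\Gamma_{\nu\mu}\mu|^2+\mu^\top\Gamma'\mu,\qquad\Gamma':=\Gamma_{\mu\mu}-\Gamma_{\mu\nu}\Gamma_{\nu\mu}\succeq0 .
\]
Insert \eqref{eq:bulk} and \eqref{eq:tag} into \eqref{eq:J}. Since $|\mu|\le n^{-1/2}\log n$, the integral of the main term can be extended to $\R^r$ at a cost smaller than every power of $n$. For each multi-index $\beta$,
\[
\Big(\frac n{2\pi}\Big)^{r/2}\int_{\R^r}\nu^\beta e^{-\frac n2\omega^\top\Gamma\omega}\,d\nu
=e^{-\frac n2\mu^\top\Gamma'\mu}\,\E\big[(n^{-1/2}G-\Gamma_{\nu\mu}\mu)^\beta\big],\qquad G\sim\mathcal N_r(0,I_r).
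\]
The last expectation is a polynomial in $\mu$ and $1/n$, because odd moments of $G$ vanish. Consequently, with new array polynomials $\cP'_l$,
\[
J=e^{-\frac n2\mu^\top\Gamma'\mu}\sum_lF_l(X_1,\dots,X_k)\,\cP'_l\,e^{\ii n\mu\cdot\theta}+O_\prec(n^{-N-1}).
\]
Take expectations and apply Lemma \ref{lem:cons}(c) at time $t-1$ to each term, obtaining symbols $R_l$. By \eqref{eq:limit},
\[
\int F_lR_l\,dp_{t-1}^{\otimes k}=\int FK_lR_l\,dp_t^{\otimes k}.
\]
This proves \eqref{eq:H} at time $t$, with
\begin{equation}\label{eq:Sigma}
R=\sum_lK_lR_l,\qquad\Sigma_\psi=\Gamma'+\Sigma_\theta .
\end{equation}
Keeping only the leading terms in \eqref{eq:bulk} and \eqref{eq:tag} gives instead
\[
J=e^{-\frac n2\mu^\top\Gamma'\mu}F_0(X_1,\dots,X_k)\,e^{\ii n\mu\cdot\theta}+O_\prec(n^{-1/2}),\qquad |F_0|\le1 .
\]
The last assertion of Lemma \ref{lem:cons}(c) then allows $R=1$ when $N<1/2$. Proposition \ref{prop} is proved. \qed

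\subsection{Proof of the upper bounds}
Theorem \ref{th:main}(i) is Lemma \ref{lem:cons}(a) at time $T$. For part (ii), use \eqref{eq:Hplus} with $k=0$, $\mu=0$ and $\cP$ equal to the given scalar. This gives an expansion in integer powers of $n$ with smooth coefficients. By Lemma \ref{lem:cons}(b), its leading term is $\theta^\circ$.

Now fix $\eta$ and let $S_n=\sqrt n(\theta-\theta^\circ)$, so that $S_n\prec1$. Taking $\cP=1$ and $\mu=\lambda/\sqrt n$ in \eqref{eq:Hplus} gives, with $\Sigma=\Sigma_\theta$,
\begin{equation}\label{eq:cf}
\E\big[F(X_1,\dots,X_k)e^{\ii\lambda\cdot S_n}\big]=e^{-\frac12\lambda^\top\Sigma\lambda}\sum_jn^{-j/2}\int F(x)\,r_j(x,\lambda)\,p^{\otimes k}(dx)+O(n^{-N}),
\end{equation}
uniformly for $|F|\le1$ and $|\lambda|\le\log n$. The sum is finite. Each $r_j$ is a polynomial in $\lambda$ with kernel coefficients, and it has the parity of $j$ because $n^a\mu^\alpha=n^{a-|\alpha|/2}\lambda^\alpha$. As before, $r_j=0$ for $j<0$, $r_0=1$, and $r_j$ does not depend on $N>j/2$. In particular $S_n$ converges in law to $\mathcal N_d(0,\Sigma)$. The passage to total variation is given by the next lemma, proved in Appendix \ref{app:C}.

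\begin{lemma}\label{lem:inv}
Let $S_n\prec1$ satisfy \eqref{eq:cf} for every $N$, with coefficients as just described. Suppose that there are $c>0$ and an overwhelming event $\Omega_n$, possibly on an extension of the probability space, such that for all large $n$, all $|F|\le1$ and all $\lambda\in\R^d$,
\begin{equation}\label{eq:decay}
\big|\E\big[F(X_1,\dots,X_k)\,e^{\ii\lambda\cdot S_n}1_{\Omega_n}\big]\big|\le\big(1+c|\lambda|^2/n\big)^{-cn}.
\end{equation}
Then $\Sigma$ is positive definite, and $(X_1,\dots,X_k,S_n)$ has a complete Edgeworth expansion with covariance $\Sigma$.
\end{lemma}

Adding $\varepsilon G$ to $S_n$ multiplies the left side of \eqref{eq:cf} by $e^{-\varepsilon^2|\lambda|^2/2}$. This replaces $\Sigma$ by $\Sigma+\varepsilon^2I_d$, and it gives \eqref{eq:decay} with $c=\varepsilon/2$ and $\Omega_n$ the whole space. Theorem \ref{th:fluct} follows. \qed

\subsection{Proof of the lower bound}
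Fix $\eta$. As in \cite{FHMNP,Cel}, we test against a cosine. Given $\cF_{T-1}$, the variable $h_1^T$ is centered Gaussian with variance $A:=\frac1n\sum_i\sigma(h_i^{T-1})^2$. Put $K:=A^\circ$ and $\psi(x,y):=\sigma(y)^2-K$. By Proposition \ref{prop} at time $T-1$, $\sqrt n(A-K)$ converges in law to $\mathcal N(0,\Sigma_\psi)$.

We first check that $\Sigma_\psi>0$. By \eqref{eq:Sigma}, $\Sigma_\psi\ge\Gamma'$. The number $\Gamma'$ is the squared $L^2$ distance from
\[
\sigma(\bar h^\circ(x)+s^\circ\xi)^2-\E_\xi\big[\sigma(\bar h^\circ(x)+s^\circ\xi)^2\big]
\]
to the span of the components of $v^\circ(x)\xi$. If it were zero, $\sigma^2$ would be a.e.\ affine. Being non-negative, it would be a.e.\ constant, contrary to the hypothesis.

Since $A\ge0$ and $A-K\prec n^{-1/2}$, Taylor's formula gives, for fixed $\lambda\in\R$,
\[
\E[\cos(\lambda h_1^T)]=\E\big[e^{-\lambda^2A/2}\big]=e^{-\lambda^2K/2}\sum_{l=0}^{2m}\frac{(-\lambda^2/2)^l}{l!}\,\E[(A-K)^l]+O(n^{-m-1/4}).
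\]
By Theorem \ref{th:main}(ii), each moment on the right has an expansion in powers of $1/n$. So the coefficient of $n^{-m}$ is $e^{-\lambda^2K/2}$ times a polynomial in $\lambda$. The moment of order $2m$ is $O(n^{\epsilon-m})$, so its coefficient of $n^{-m}$ is $\lim_nn^m\E[(A-K)^{2m}]$. This limit is positive by Fatou's lemma. The polynomial therefore has a non-zero coefficient of $\lambda^{4m}$.

Comparison with \eqref{eq:marg} shows that $R_{k,m}$ is not a.e.\ zero. By \eqref{eq:main} with $m+1$ in place of $m$, the distance in \eqref{eq:main} equals $\frac12\|R_{k,m}\|_{L^1(p^{\otimes k})}n^{-m}+O(n^{-m-1})$. This proves Theorem \ref{th:main}(iii). \qed

\section{Proof of Theorem \ref{th:train}}\label{app:B}

A subscript $\tau$ on a weight denotes its value before training step $\tau$.

\subsection{Training as a program}
The first $n_0+1$ steps apply new matrices to the constant vectors $\eta^{-1}\one$ and $\one$. They produce the columns of $W^{(1)}_0/\eta$ and the vector $a_0$. For each training step we then compute, layer by layer, the vectors $z^{(\ell)}_{\tau\beta}$ for $\ell=2,\dots,L$, followed by $b^{(\ell)}_{\tau\beta}$ for $\ell=L-1,\dots,1$. The program ends with the forward pass on $\mathcal X$.

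We check that these steps have the form \eqref{eq:prog}. Let $y_\tau\in\R^{n_0}$ be the $i$-th row of $W^{(1)}_\tau/\eta$. Omitting the index $i$,
\begin{equation}\label{eq:first}
y_{\tau+1}=y_\tau-Q_\tau(G^{(1)}_0,\dots,G^{(1)}_\tau),\qquad
G^{(1)}_\tau=\sum_\beta1_{\{y_\tau\cdot x_{\tau\beta}>0\}}\,b^{(1)}_{\tau\beta}\,x_{\tau\beta}.
\end{equation}
So $y_\tau$ is a polynomially bounded Borel function of the state of neuron $i$, and this function does not depend on $\eta$. Hence $\sigma_1(z^{(1)}_{\tau\beta})=\eta\,(y_\tau\cdot x_{\tau\beta})_+$ is a kernel of that state.

For $\ell\ge2$, the functions $\sigma_\ell$ and $\dot\sigma_\ell$ are applied only to coordinates of the state. By induction, the outputs and $\chi_{\tau\beta}$ are scalars, $a_\tau$ and $\delta^{(\ell)}_{\tau\beta}$ are vectors, and $G^{(\ell)}_\tau$ is an array with two indices. For any vector $u$,
\[
(W^{(\ell)}_\tau u)_i=(W^{(\ell)}_0u)_i-\eta\sum_{\tau'<\tau}\frac1n\sum_jQ_{\tau'}\big(G^{(\ell)}_{0,ij},\dots,G^{(\ell)}_{\tau',ij}\big)\,u_j ,
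\]
and there is a similar formula for the transpose. Both have the form \eqref{eq:prog}.

\subsection{Verification of Assumption \ref{ass:nd}}
We argue by induction on the steps, using \eqref{eq:crit}. There are four kinds of steps after the initial ones. In the first three, $u^\circ$ depends non-trivially on a coordinate on which the components of $U^\circ$ do not depend.
\begin{itemize}
\item For $W_0^{(\ell+1)}$ with $2\le\ell<L$, we have $u^\circ=\sigma_\ell(z^{(\ell)}_{\tau\beta})$. The coordinate is $z^{(\ell)}_{\tau\beta}$.
\item For $W_0^{(\ell)\top}$ with $2\le\ell<L$, we have $u^\circ=\dot\sigma_\ell(z^{(\ell)}_{\tau\beta})\,b^{(\ell)}_{\tau\beta}$. The coordinate is $b^{(\ell)}_{\tau\beta}$.
\item For $W_0^{(L)\top}$, we have $u^\circ=\chi^\circ_{\tau\beta}\,a^\circ_\tau\,1_{\{z^{(L)}_{\tau\beta}>0\}}$, with $\chi^\circ_{\tau\beta}\neq0$. The function $a_\tau^\circ$ is the coordinate $a_0$ plus a function of the $z^{(L)}_{\tau'\beta'}$ with $\tau'<\tau$, so it is a.e.\ non-zero. The coordinate is $z^{(L)}_{\tau\beta}$.
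\end{itemize}
It remains to treat $W_0^{(2)}$. Suppose that, as a function of $y_0$ and the coordinates $b^{(1)}$,
\begin{equation}\label{eq:rel}
\sum_{\tau'\le\tau}\sum_\gamma c_{\tau'\gamma}\,(y_{\tau'}\cdot x_{\tau'\gamma})_+=0\qquad\text{a.e.}
\end{equation}
It suffices to show that $c_{\tau\beta}=0$ for every $\beta$. Any two distinct inputs are linearly independent, since their last coordinates equal $1$. For $\tau=0$, the jump of the gradient across a generic point of the hyperplane $x_{0\beta}^\perp$ gives $c_{0\beta}=0$.

Let $\tau\ge1$. Choose an input $x'$ of batch $\tau-1$ with $x'\cdot x_{\tau\beta}\ne0$, and let $b'$ be the corresponding coordinate $b^{(1)}$. Consider a point at which all coordinates $b^{(1)}$ vanish, $y_0\cdot x'>0$, and $y_0$ is not orthogonal to any input. Since $Q_{\tau'}(0)=0$, all $y_{\tau'}$ stay close to $y_0$ near this point, and all indicators in \eqref{eq:first} are constant there. So \eqref{eq:rel} is locally an identity between smooth functions.

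Among $y_0,\dots,y_\tau$, only $y_\tau$ depends on $b'$. By Assumption \ref{ass:train}(b), its derivative in $b'$ at our point is a non-zero multiple of $x'$. Differentiating \eqref{eq:rel} gives
\[
\sum_\gamma c_{\tau\gamma}\,(x'\cdot x_{\tau\gamma})\,1_{\{y_0\cdot x_{\tau\gamma}>0\}}=0
\]
for all such $y_0$. If $x_{\tau\gamma}\ne x'$, the hyperplane $x_{\tau\gamma}^\perp$ meets the half-space $\{y_0\cdot x'>0\}$. Crossing it at a generic point gives $c_{\tau\gamma}(x'\cdot x_{\tau\gamma})=0$. At most one term is left, the one with $x_{\tau\gamma}=x'$. Its indicator equals $1$ on the half-space, so its coefficient vanishes too. In particular $c_{\tau\beta}=0$, and Assumption \ref{ass:nd} holds.

\subsection{Smoothing of the outputs}
Fix $\eta$ and $k$, and let $S_n=\sqrt n(f_n(\mathcal X)-f^\circ(\mathcal X))$. By Lemma \ref{lem:inv}, it remains to prove \eqref{eq:decay}. Below, $c$ and $C$ denote positive constants that may change from line to line.

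The last $d$ steps compute the $n\times d$ matrix $H$ of last-layer pre-activations on $\mathcal X$. Their vectors $u,g$ are of time $T-d$, and so is $a:=a_{\tau_*}$. By Lemma \ref{lem:cond} we may assume, on an overwhelming event of $\cF_{T-d}$, that
\[
H=\bar h+\Pi\,\xi\,s,\qquad nf_n(\mathcal X)=\sum_ia_i(H_i)_+ .
\]
Here $\xi$ is an independent standard Gaussian $n\times d$ matrix, $H_i\in\R^d$ is the $i$-th row of $H$, and the positive part acts entrywise. By Lemma \ref{lem:cons}(b), we may also require the following on this event.
\begin{itemize}
\item The matrices $s$ and $s^{-1}$ are bounded by $C$. Indeed, the limit of $s^2$ is positive definite by Assumption \ref{ass:nd}.
\item $\max_i(I_n-\Pi)_{ii}\le n^{-1/2}$. Indeed, $(I_n-\Pi)_{ii}=|v_i|^2/n$.
\item At least $cn$ indices $i>k$ satisfy $c\le|a_i|\le C$ and $|\bar h_i|\le C$. Indeed, $a^\circ\ne0$ a.e., so the set $\{2c\le|a^\circ|\le C/2,\ |\bar h^\circ|\le C/2\}$ has positive measure for suitable $c,C$, and we apply \eqref{eq:lln} to its indicator.
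\end{itemize}

\emph{Independent directions.} Let $r$ be the number of columns of $V$. Group the indices of the third item into at least $cn$ disjoint blocks $B$ of size $r+1$. For each block choose a unit vector $e_B\in\R^n$ supported in $B$ and orthogonal to the columns of $V$, and an index $i_B\in B$ with $|e_{B,i_B}|\ge(r+1)^{-1/2}$. All choices are made $\cF_{T-d}$-measurably. Put
\[
\zeta_B:=\xi^\top e_B\in\R^d,\qquad\xi':=\xi-\sum_Be_B\zeta_B^\top,\qquad\mathcal G:=\sigma(\cF_{T-d},\xi').
\]
Given $\mathcal G$, the $\zeta_B$ are independent standard Gaussian vectors. Since $\Pi e_B=e_B$,
\[
H=H'+\sum_Be_B(s\zeta_B)^\top,\qquad\text{where }H':=\bar h+\Pi\xi's\text{ is $\mathcal G$-measurable.}
\]
Therefore $X_1,\dots,X_k$ are $\mathcal G$-measurable. Up to a $\mathcal G$-measurable term, $nf_n(\mathcal X)$ is the sum of the conditionally independent vectors $Y_B(\zeta_B)$, where
\[
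Y_B(\zeta):=\sum_{i\in B}a_i\,(H'_i+e_{B,i}\,s\zeta)_+ .
\]

\emph{Good blocks.} Call $B$ \emph{good} if there is $\zeta$ with $|\zeta|<C_1$ such that all entries of $H'_i+e_{B,i}s\zeta$ exceed $1$ for $i=i_B$, and are less than $-1$ for the other $i\in B$. Here $C_1$ is a large constant. This property is $\mathcal G$-measurable.

To count good blocks, let $E_B$ be the event that $|\zeta_B|<C_1$, that row $i_B$ of $\bar h+\xi s$ has all entries above $2$, and that its other rows in $B$ have all entries below $-2$. The event $E_B$ involves only the rows of $\xi$ in $B$. Given $\cF_{T-d}$, these events are thus independent, and for large $C_1$ each has probability at least $c$. By Hoeffding's inequality, at least $cn$ of them occur with overwhelming probability. The entries of $(I_n-\Pi)\xi s$ are centered Gaussian with conditional variance $O(n^{-1/2})$, so with overwhelming probability they all lie in $(-1,1)$. In that case $E_B$ implies that $B$ is good, with $\zeta=\zeta_B$. Hence at least $cn$ blocks are good with overwhelming probability.

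\emph{Splitting.} Let $B$ be good. On a ball of fixed radius around a point $\zeta$ as in the definition, $Y_B$ is affine with linear part $a_{i_B}e_{B,i_B}s$. This matrix and its inverse are bounded by $C$. So there are constants $\epsilon_0,\delta>0$ such that the conditional law of $Y_B(\zeta_B)$ dominates $\epsilon_0$ times the uniform law on a translate of $[-\delta,\delta]^d$. Realize this law as a mixture, with an independent coin that selects the uniform component with probability $\epsilon_0$.

Let $\Omega_n$ be the event that the above $\cF_{T-d}$-event holds and that at least $cn$ good blocks select the uniform component. It is overwhelming for small $c$. Conditioning on $\mathcal G$ and on the coins, we bound the left side of \eqref{eq:decay} by
\[
\prod_{\beta=1}^d\Big|\frac{\sin(\delta\lambda_\beta/\sqrt n)}{\delta\lambda_\beta/\sqrt n}\Big|^{cn}\le\Big(1+\frac{\delta^2|\lambda|^2}{3n}\Big)^{-cn/2},
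\]
where we used $(\sin y/y)^2\le(1+y^2/3)^{-1}$. This gives \eqref{eq:decay} and completes the proof. \qed

\section{Proof of technical lemmas}\label{app:C}

\subsection{Proof of Lemma \ref{lem:temp}}
There are polynomials $P_{j,l}$ such that
\begin{equation}\label{eq:der}
\partial_c^j\partial_s^l\,\phi_{s^2}(y-c)=s^{-j-l}\,P_{j,l}\Big(\frac{y-c}s\Big)\,\phi_{s^2}(y-c).
\end{equation}
Differentiating under the integral sign and then substituting $y=c+s\xi$ proves (a).

We prove (b) by induction on $t$. If it holds at time $t-1$, the limiting Gram matrices in \eqref{eq:reg} are smooth in $\eta$. By Assumption \ref{ass:nd} and the compactness of $I$, $\bar h^\circ$ is a kernel, and $s^\circ$ is smooth and bounded below. Part (a) with $c=\bar h^\circ(x)$ and $s=s^\circ$ integrates out the last coordinate of $p_t$, and the inductive hypothesis handles the others. The statement on limits of arrays then follows from the chain rule.

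Finally, by induction on the steps, every array is bounded by a fixed polynomial in $n$ and in the largest absolute entry of the matrices used. This gives (c). \qed

\subsection{Proof of Lemma \ref{lem:proj}}
Let $\widehat\Phi(\zeta)$ be the integrand in the statement, and put $\hat f_i(\lambda):=\E[f_i(\xi_i)e^{\ii\lambda\xi_i}]$. By independence,
\[
|\widehat\Phi(\zeta)|\le\prod_{i>k}|\hat f_i(\zeta\cdot q_i)| .
\]
After the removal of at most $k+2r$ indices, the remaining sum $\sum q_iq_i^\top$ is still at least $I_r/2$. By the Cauchy--Binet formula, we can therefore choose successively two disjoint sets $J_1,J_2\subset\{k+1,\dots,n\}$ of size $r$ with $|\det(q_i)_{i\in J_a}|\ge(2n)^{-r/2}$. Plancherel's identity gives $\int|\hat f_i|^2=\sqrt\pi$. By the Cauchy--Schwarz inequality and two linear changes of variables,
\begin{equation}\label{eq:pl}
\int_{\R^r}\prod_{i\in J_1\cup J_2}|\hat f_i(\zeta\cdot q_i)|\,d\zeta\le(2\pi n)^{r/2}.
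\end{equation}

For the other indices $i>k$ we use $|f_i|=1$ and $\mathrm{Var}(A+B)\le2\,\mathrm{Var}A+2\,\mathrm{Var}B$ to obtain
\[
1-|\hat f_i(\lambda)|^2=\mathrm{Var}\big(f_i(\xi_i)e^{\ii\lambda\xi_i}\big)\ge\tfrac12\big(1-e^{-\lambda^2}\big)-\E|f_i(\xi_i)-1|^2 .
\]
Let $|\zeta|\ge\varrho$ and $\zeta':=\varrho\zeta/|\zeta|$. Then $|\zeta'\cdot q_i|\le1$, so $1-e^{-(\zeta\cdot q_i)^2}\ge\frac12(\zeta'\cdot q_i)^2$. The sum of $(\zeta'\cdot q_i)^2$ over these other indices is at least $\varrho^2/2$. The product of the corresponding factors $|\hat f_i(\zeta\cdot q_i)|$ is thus at most $e^{\Delta/2-\varrho^2/16}$. With \eqref{eq:pl}, this shows that $\widehat\Phi$ is integrable and that
\[
(2\pi)^{-r/2}\int_{|\zeta|>\varrho}|\widehat\Phi(\zeta)|\,d\zeta\le n^{r/2}e^{\Delta/2-\varrho^2/16}.
\]

It remains to identify the integral over $\R^r$. Let $Q$ be the matrix with rows $q_i$, and put $\Theta(y):=\E[\Phi(\Pi\xi+Qy)]$ for $y\in\R^r$. The vector $Q^\top\xi$ is standard Gaussian and independent of $\Pi\xi$, so $\widehat\Phi$ is the Fourier transform of $\Theta\,\phi_{I_r}$.

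The function $\Theta$ is continuous. Indeed, by the bound on $\kappa$, the vector $((\Pi\xi)_i)_{i\le k}$ and each single coordinate $(\Pi\xi)_i$ have non-degenerate Gaussian laws. By continuity of translations in $L^1_{\mathrm{loc}}$, each bounded factor of $\Phi(\Pi\xi+Qy)$ depends continuously on $y$ in $L^1(\mathbb P)$, and hence so does the product. Fourier inversion at $y=0$ now gives $\E[\Phi(\Pi\xi)]=\Theta(0)=(2\pi)^{-r/2}\int\widehat\Phi$. \qed

\subsection{Proof of Lemma \ref{lem:inv}}
Taking $F=1$ and letting $n\to\infty$ in \eqref{eq:cf} and \eqref{eq:decay} gives $e^{-\lambda^\top\Sigma\lambda/2}\le e^{-c^2|\lambda|^2}$. So $\Sigma$ is positive definite. Define $P_j(x,\cdot)$ by requiring that $P_j(x,\cdot)\phi_\Sigma$ have Fourier transform $r_j(x,\lambda)e^{-\lambda^\top\Sigma\lambda/2}$. It is a polynomial with the parity of $j$ and with kernel coefficients, and $P_0=1$.

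Fix $m$ and take $N=m+d+1$. Let $\gamma_n$ be the law of $(X_1,\dots,X_k,S_n)$ restricted to $\Omega_n$, minus the measure $\sum_jn^{-j/2}P_j\phi_\Sigma\,p^{\otimes k}(dx)\,dz$. Let
\[
\widehat\gamma_n(dx,\lambda):=\int e^{\ii\lambda\cdot z}\,\gamma_n(dx,dz),
\]
a complex measure in $x$, and write $\|\cdot\|$ for the total variation norm. By \eqref{eq:cf}, $\|\widehat\gamma_n(\cdot,\lambda)\|=O(n^{-N})$ for $|\lambda|\le\log n$. By \eqref{eq:decay} and the positivity of $\Sigma$, the integral of this norm over $|\lambda|>\log n$ is $O(n^{-\infty})$.

If $F(x,z)$ is smooth, bounded by $1$ and compactly supported in $\{|z|<n\}$, Fourier inversion in $z$ gives
\[
\Big|\int F\,d\gamma_n\Big|=(2\pi)^{-d}\Big|\int_{\R^d}\int_{|z|<n}e^{-\ii\lambda\cdot z}\int F(x,z)\,\widehat\gamma_n(dx,\lambda)\,dz\,d\lambda\Big|=O\big(n^{d-N}(\log n)^d\big).
\]
So $|\gamma_n|(\{|z|<n\})=O(n^{-m})$. The mass of $|\gamma_n|$ on $\{|z|\ge n\}$ is $O(n^{-\infty})$, because $S_n\prec1$ and $\phi_\Sigma$ has Gaussian tails. The complement of $\Omega_n$ also contributes $O(n^{-\infty})$. Finally, the finitely many terms with $j\ge m$ have total variation norm $O(n^{-m/2})$. \qed

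\end{document}
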